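# THE GENERAL CENTRAL LIMIT THEOREM FOR ARRAYS WITH I.I.D. ROWS ON V-Č CLASSES: AN APPROACH WITH TWO MAJORIZING MEASURES

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the form given by Romo (1993a), Alexander's theorem characterizes the Gaussian central limit theorem on a Vapnik-Červonenkis class, under a fixed law, by the tail of the envelope and a majorizing measure. We obtain necessary and sufficient conditions for convergence to an arbitrary Radon limit for infinitesimal triangular arrays with i.i.d. rows, indexed by countable Vapnik-Červonenkis classes of bounded dimension. The conditions are non-random and involve a second majorizing measure, defined on the sample space. They come from a two-sided estimate of the expected supremum of the symmetrized empirical process on such classes, valid for every law and sample size. We also show that, for arrays, no criterion can be based on the envelope and the two-dimensional laws alone.

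*Key words and phrases:* central limit theorem; triangular arrays; infinitely divisible limits; majorizing measures; Vapnik-Červonenkis classes.

## 1 Introduction and preliminaries

Alexander (1987a) proved that a suitably measurable Vapnik-Červonenkis class with bounded means satisfies the central limit theorem exactly when it is pregaussian and its envelope satisfies $t^2P\{F>t\}\to0$. Romo (1993a) restated and reproved this with majorizing measures, and Romo (1993b) treated stable limits. Here the law and the class may both change with $n$, and the limit may be any Radon law. Theorem 3.2 characterizes convergence for infinitesimal arrays with i.i.d. rows on countable classes of bounded dimension. It rests on Theorem 3.1, which evaluates the expected supremum at each $n$, up to a factor of the order of the dimension.

Arrays have been studied under random entropy hypotheses by Alexander (1987b), under bracketing hypotheses by Andersen, Giné and Zinn (1988), and for manageable classes by Arcones (1999). For a fixed law and general classes, Giné and Zinn (1984) and Talagrand (1987b) gave criteria that involve the random sample. Giné and Koltchinskii (2006) obtained matching moment bounds under additional assumptions on the entropy and the variances. The closest earlier result is Theorem 1.3 below, which we use.

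Throughout, classes of functions are countable and consist of measurable functions on a space $(S,\mathcal S)$. The envelope $F=\sup_{f\in\mathcal F}|f|$ is assumed finite, and $C$ denotes universal constants. The letter $\nu$ stands for a finite, nonzero, nonatomic measure, and $\rho_2,\rho_\infty$ for the distances of $L_2(\nu)$ and $L_\infty(\nu)$. A law with atoms is first replaced by its product with Lebesgue measure on $S\times[0,1]$, which changes none of our processes.

Let $\Pi=\sum_i\delta_{Y_i}$ be a Poisson process with intensity $\nu$, and let $\{\varepsilon_i\}$ be a Rademacher sequence independent of all other variables. Write $\Pi(f)=\sum_if(Y_i)$ and
$$B(\mathcal F,\nu)=E\Big\|\sum_i\varepsilon_if(Y_i)\Big\|_{\mathcal F},$$
where $\|\cdot\|_{\mathcal F}$ is the supremum norm over $\mathcal F$.

**LEMMA 1.1.** (a) If $X_1,\dots,X_n$ are i.i.d. with law $P$ and $s_n=E\|\sum_{i\le n}\varepsilon_if(X_i)\|_{\mathcal F}$, then $s_n/2\le B(\mathcal F,nP)\le2s_n$.

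(b) Let $E_1,\dots,E_m$ be disjoint sets of positive measure. Let $\xi_i$ have law $\nu(\cdot\cap E_i)/\nu(E_i)$, independently of each other and of $\Pi$. Then $\prod_i\Pi(E_i)/\nu(E_i)$ is the density of the law of $\Pi+\sum_i\delta_{\xi_i}$ with respect to the law of $\Pi$.

(c) Let $\zeta$ be a finite sum of independent symmetric bounded processes $\zeta_i$ on a countable set. Then $\Pr\{\max_i\|\zeta_i\|>t\}\le2\Pr\{\|\zeta\|>t\}$. If $\|\zeta_i\|\le c$ for all $i$ and $\Pr\{\|\zeta\|>t\}\le1/24$, then $E\|\zeta\|\le6(c+t)$.

Part (a) holds because $s_n$ is nondecreasing and subadditive, and $n$ is both the mean and a median of the Poisson law with parameter $n$. Part (b) is a case of Mecke's formula (Last and Penrose (2018), Chapter 4). Part (c) consists of the inequalities of Lévy and Hoffmann-Jørgensen (Ledoux and Talagrand (1991), Propositions 2.3 and 6.8).

We use majorizing measures on the index set in their discrete form.

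**DEFINITION 1.2.** For $\alpha=1,2$, let
$$\gamma_\alpha(\mathcal U,\rho)=\inf\sup_{u\in\mathcal U}\sum_{l\ge0}2^{l/\alpha}\rho(u,\mathcal U_l),$$
where the infimum is over sets of functions $\{0\}=\mathcal U_0\subset\mathcal U_1\subset\cdots$ with $\sharp\,\mathcal U_l\le2^{2^l}$. Put $\gamma(\mathcal U)=\gamma_2(\mathcal U,\rho_2)+\gamma_1(\mathcal U,\rho_\infty)$.

Up to universal constants, $\gamma_\alpha(\mathcal U,\rho)$ is the majorizing measure functional
$$\inf_\mu\sup_u\int_0^\infty\Big(\log\frac1{\mu\{B_\rho(u,\varepsilon)\}}\Big)^{1/\alpha}d\varepsilon$$
of $\mathcal U\cup\{0\}$; see Talagrand (2021). By the theorems of Fernique (1974) and Talagrand (1987a), $\gamma_2$ gives the order of the expected supremum of a Gaussian process. In the Poisson counterpart below, part (a) is chaining with Bernstein's inequality, and part (b) is due to Bednorz and Martynek (2022). Both can be found in Talagrand (2021), Chapter 12.

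**THEOREM 1.3.** (a) $B(\mathcal U,\nu)\le C\gamma(\mathcal U)$.

(b) For every class $\mathcal F$ of bounded functions there are a class $\mathcal U$ and a map $f\mapsto u_f\in\mathcal U$ such that
$$\gamma(\mathcal U)+E\sup_{f\in\mathcal F}\Pi(|f-u_f|)\le CB(\mathcal F,\nu).$$

The second term in (b) is still the expected supremum of a random process. Park and Pham (2024) showed, for general classes, that large values of such positive processes are witnessed by small families of events. For Vapnik-Červonenkis classes we shall replace this term by a distance in an explicit norm.

**DEFINITION 1.4.** A *string* is a finite, possibly empty, sequence $\sigma=(E_1,\dots,E_m)$ of disjoint measurable sets with $0<\nu(E_i)\le1/2$. Put
$$\sigma(v)=\sum_{i=1}^m\frac1{\nu(E_i)}\int_{E_i}v\,d\nu.$$
Given a probability measure $Q\ll\nu$, the string is *$Q$-admissible* if
$$Q(E_i)\le\nu(E_1)\nu(E_2)\cdots\nu(E_i),\qquad1\le i\le m.$$
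Define the possibly infinite norm
$$\|v\|_Q=\int|v|\,d\nu+\sup\{\sigma(|v|):\sigma\text{ is }Q\text{-admissible}\}$$
and the functional
$$\Gamma(\mathcal F,\nu)=\inf_{\mathcal U,\,Q}\Big\{\gamma(\mathcal U)+\sup_{f\in\mathcal F}\inf_{u\in\mathcal U}\|f-u\|_Q\Big\}.$$

The product $\nu(E_1)\cdots\nu(E_i)$ is the expected number of ways of choosing one point of $\Pi$ in each of these sets. The more mass $Q$ gives to a region, the fewer admissible strings the region contains. In this sense $Q$ is a majorizing measure on the sample space. Note that multiplying a class by an indicator does not increase $\Gamma$.

Convergence in law is understood in the sense of Hoffmann-Jørgensen. The following criterion is in van der Vaart and Wellner (1996), Theorems 1.5.4 and 1.5.6.

**PROPOSITION 1.5.** Bounded processes $Z_n$ on $T$ converge in law in $\ell^\infty(T)$ to a Radon limit if and only if their finite-dimensional laws converge and, for each $\varepsilon>0$, some map $\pi:T\to T$ with finite range satisfies
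$$\limsup_n{\Pr}^*\{\|Z_n-Z_n\circ\pi\|_T>\varepsilon\}<\varepsilon.$$

## 2 Vapnik-Červonenkis classes and positive processes

We call $\mathcal F$ a Vapnik-Červonenkis class of dimension at most $d$, where $d\ge1$, if the graphs $\{(x,t):0\le t\le f(x)\text{ or }f(x)\le t\le0\}$ shatter no set of $d+1$ points. We need only the following consequence.

For $b>0$ and $V\ge1$, say that $\mathcal F$ has *property $(b,V)$* if $F\le b$ and, for all $m\ge1$ and $0<\delta\le1$, its restriction to any $m$ points can be covered by at most $(3m/\delta)^V$ balls of radius $\delta b$ in the supremum norm.

**LEMMA 2.1.** If $\mathcal F$ has dimension at most $d$, then $\{fI_{\{F\le b\}}:f\in\mathcal F\}$ has property $(b,d)$.

PROOF. Take $m$ points $x_i$ in $\{F\le b\}$. The grid of points $(x_i,\pm k\delta b)$, with integers $1\le k\le1/\delta$, has at most $2m/\delta$ elements. Functions whose graphs have the same trace on it lie in one ball of radius $\delta b$. By Sauer's (1972) lemma there are at most $(1+2m/\delta)^d$ traces. ∎

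The next inequality bounds the positive remainder. Its proof uses the second sample of Vapnik and Červonenkis (1971), taken much larger than the first as in Devroye (1982).

**PROPOSITION 2.2.** Let $\mathcal F$ have property $(b,V)$, and let $u_f\in\mathcal U$ for $f\in\mathcal F$. If $b$, $\gamma_1(\mathcal U,\rho_\infty)$ and $\sup_f\|f-u_f\|_Q$ are all at most $R$, then
$$E\sup_{f\in\mathcal F}\Pi(|f-u_f|)\le CVR.$$

PROOF. We may take $R=1$. Choose the sets $\mathcal U_l$ so that the nonincreasing numbers $\Delta_l(f)=\rho_\infty(u_f,\mathcal U_l)$ satisfy $\sum_l2^l\Delta_l(f)\le2$. After discarding a null set, all essential bounds involved hold everywhere. In particular, $v_f=|f-u_f|\le2$.

*Stratification.* Put $q=dQ/d\nu+1/\nu(S)$, so that $q>0$ and $\int q\,d\nu=2$. Let
$$S_{-1}=\{q>e^{-1}\},\qquad S_k=\{e^{-2^{k+1}}<q\le e^{-2^k}\},\quad k\ge0.$$
Then $\nu(S_{-1}\cup\dots\cup S_k)\le2e^{2^{k+1}}$. A *cell* is a pair of integers $(k,j)$ with $k\ge0$ and $0\le j<2^{k+2}$. For a given $f$, set
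$$D_{kj}=S_k\cap\{2^{-j}<v_f\le2^{1-j}\},\qquad D'_{kj}=S_k\cap\{2^{-j-1}<v_f\le2^{2-j}\},$$
and let $n_{kj}=\Pi(D_{kj})$ and $\lambda_{kj}=\nu(D'_{kj})$. We have
$$\Pi(v_f)\le2\Pi(S_{-1})+2\sum_{k\ge0}16^{-2^k}\Pi(S_k)+\sum_{k,j}2^{1-j}n_{kj}.\tag{2.1}$$
The first two terms do not depend on $f$, and their expectation is at most $C$.

*A uniform bound for the counts.* Say that $(k,j)$ is *resolved at level $l$* for $f$ if $k\le l$ and $\Delta_l(f)\le2^{-j-3}$. It then remains resolved at all later levels. Define
$$\Theta_l=\sup_{f,a}\sum_{k,j}\Big[\tfrac12a_{kj}n_{kj}-\tfrac14a_{kj}-(e^{a_{kj}}-1)\lambda_{kj}\Big],$$
where the $a_{kj}$ are integers in $[0,2^l]$ that vanish on the cells not resolved at level $l$ for $f$. Thus $\Theta_l\ge0$. We claim that
$$W=\sup_l2^{-l}\Theta_l\quad\text{satisfies}\quad EW\le CV.\tag{2.2}$$

Fix $l$ and put $r=2e^{2^l}$. Let $\Pi'$ be an independent Poisson process with intensity $r\nu$. Restrict both processes to $S_0\cup\dots\cup S_l$, and let $m$ be the number of points of $\Pi^*=\Pi+\Pi'$. Given $\Pi^*$, its points belong to $\Pi$ independently with probability $1/(1+r)$. For any function $\phi$ on these points with values in $[0,2^l]$, it follows that
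$$E[e^{\Pi(\phi)}\mid\Pi^*]\le\exp\{\Pi^*(e^\phi-1)/r\}.$$
Since $(e^\phi-1)/r\le\phi/2$, this gives
$$E\big[\exp\{\tfrac12\Pi(\phi)-\Pi'(e^\phi-1)/r\}\mid\Pi^*\big]\le1.\tag{2.3}$$

Cover $\mathcal F$ on the points of $\Pi^*$ with balls of radius $\delta=2^{-2^{l+2}-2}$, and approximate $u_f$ from $\mathcal U_l$. This produces at most $2^{2^l}(3(m+1)/\delta)^V$ functions $z$ such that each $v_f$ is within $\delta+\Delta_l(f)$ of one of them. For that $z$ and every resolved cell, the error is at most $2^{-j-2}$. Hence, on the points of $\Pi^*$,
$$D_{kj}\subset D^z_{kj}:=S_k\cap\{\tfrac34\,2^{-j}<z\le\tfrac94\,2^{-j}\}\subset D'_{kj}.$$
The function $\phi=\max_{k,j}a_{kj}I_{D^z_{kj}}$ depends only on $(z,a)$ and satisfies
$$\Pi(\phi)\ge\sum a_{kj}n_{kj},\qquad\Pi'(e^\phi-1)\le\sum(e^{a_{kj}}-1)\Pi'(D'_{kj}).$$

Define $\Theta'_l$ as $\Theta_l$, with $\Pi'(D'_{kj})/r$ in place of $\lambda_{kj}$. There are fewer than $2^{l+3}$ cells with $k\le l$, and $\sum_{i\ge0}e^{-i/4}<5$. Summing (2.3) over $(z,a)$ with weights $\exp(-\sum a_{kj}/4)$, we get
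$$E[e^{\Theta'_l}\mid\Pi^*]\le5^{2^{l+3}}\,2^{2^l}\,(3(m+1)/\delta)^V.$$
Moreover $\Theta_l\le E[\Theta'_l\mid\Pi]$ and $Em\le6e^{3\cdot2^l}$. Two applications of Jensen's inequality yield
$$Ee^{\Theta_l/V}\le E\Big[\big(E[e^{\Theta'_l}\mid\Pi^*]\big)^{1/V}\Big]\le e^{C2^l}.$$
Therefore $\Pr\{W>V(C+x)\}\le\sum_le^{-x2^l}$ for $x>0$, and (2.2) follows.

*Construction of admissible strings.* Fix $f$ and a realization of $\Pi$. Call a cell *crowded* if $n_{kj}>8e\lambda_{kj}$. Since $\mathcal F$ is countable, we may assume that $\lambda_{kj}>0$ for all crowded cells. For these cells put $h_{kj}=\log(n_{kj}/\lambda_{kj})$.

In the definition of $\Theta_l$, take $a_{kj}=\min(\lfloor h_{kj}-\log8\rfloor,2^l)$ on the crowded resolved cells, and zero elsewhere. On those cells $a_{kj}\ge1$, $e^{a_{kj}}\lambda_{kj}\le n_{kj}/8$ and $a_{kj}\ge\min(h_{kj},2^l)/5$. Each bracket is at least $a_{kj}n_{kj}/8$, so
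$$\sum_{\substack{(k,j)\text{ crowded and}\\\text{resolved at level }l}}n_{kj}\min(h_{kj},2^l)\le40W2^l,\qquad l\ge0.\tag{2.4}$$

We split the last sum in (2.1) into three parts. The cells that are not crowded contribute at most $C\int v_f\,d\nu\le C$. Indeed, $2^{1-j}<4v_f$ on $D'_{kj}$, and each point lies in at most three of these sets.

Next consider the crowded cells $(k,j)$ that are first resolved at a level $l>k$. They satisfy $2^{1-j}\le16\Delta_{l-1}(f)$. By (2.4), they contribute at most
$$640W\sum_{l\ge1}2^l\Delta_{l-1}(f)\le CW.$$

There remain the crowded cells $(k,j)$ that are resolved at level $k$. Fix the residue of $j$ modulo 3, so that the sets $D'_{kj}$ are disjoint. Cut $D'_{kj}$ into $n_{kj}$ pieces of measure $e^{-h_{kj}}\le1/2$. We distribute the pieces, in order of increasing $k$, among $\lfloor40W\rfloor+1$ initially empty strings.

When a piece $E\subset S_k$ is reached, (2.4) with $l=k$ shows that in some string the numbers $\min(\log(1/\nu(E_i)),2^k)$ have sum less than $2^k$. None of these minima equals $2^k$, so that string has $\prod_i\nu(E_i)>e^{-2^k}$. Since $Q(E)\le e^{-2^k}\nu(E)$, we can append $E$ and keep the string $Q$-admissible.

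The mean of $v_f$ on a piece of $D'_{kj}$ is at least $2^{-j-1}$. Summing over the three residues, the remaining cells contribute at most $12(40W+1)\|v_f\|_Q$. Thus the last sum in (2.1) is at most $C(1+W)$ for every $f$, and (2.2) completes the proof. ∎

The converse holds for every class. Its proof combines the second moment method for planted configurations (compare Lyons (1992) and Mossel, Niles-Weed, Sun and Zadik (2022)) with a separation argument of the kind that produces spread measures in Talagrand (2010).

**PROPOSITION 2.3.** Let $\mathcal V$ be a class of functions with values in $[0,b]$, where $b>0$, and let $\beta=E\sup_{v\in\mathcal V}\Pi(v)$. There is a probability measure $Q\ll\nu$ such that
$$\sup_{v\in\mathcal V}\|v\|_Q\le C(\beta+b).$$

PROOF. For a string $\sigma$, put $\chi_i=I_{E_i}/\nu(E_i)$ and $w_i=\prod_{j<i}\nu(E_j)^{-1}\ge2^{i-1}$. Define
$$L_\sigma=\prod_i\Pi(\chi_i),\qquad g_\sigma=\sum_iw_i^4\chi_i,\qquad p_\sigma=\sum_i2^{-i}\chi_i.$$
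We first show that any two strings satisfy
$$EL_\sigma L_{\sigma'}\le1+4\int(g_\sigma p_{\sigma'}+g_{\sigma'}p_\sigma)\,d\nu.\tag{2.5}$$

Let $a_{ij}=\int\chi_i\chi'_j\,d\nu$, where primes refer to $\sigma'$. By Lemma 1.1(b) and the disjointness of the $E'_j$,
$$EL_\sigma L_{\sigma'}=E\prod_j\Big(1+\sum_i\chi'_j(\xi_i)\Big)=\sum_M\prod_{(i,j)\in M}a_{ij},$$
where $M$ runs over the partial matchings between the indices of the two strings. Apply this identity to initial segments, and use the Cauchy-Schwarz inequality together with $E\Pi(\chi_i)^2=1+1/\nu(E_i)\le\nu(E_i)^{-2}$. It shows that the matchings between $\{1,\dots,i-1\}$ and $\{1,\dots,j-1\}$ have total weight at most $w_iw'_j$.

The empty matching has weight 1. Consider the matchings whose largest matched indices on the two sides are $i$ and $j$, and suppose that $w'_j\le w_i$. These two indices are matched either to each other or to earlier indices. The total weight of such matchings is therefore at most
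$$w_iw'_j\Big(a_{ij}+\sum_{l<j}a_{il}\sum_{r<i}a_{rj}\Big)\le w_i^3\sum_{l\le j}a_{il}\le w_i^3\,2^j\int\chi_ip_{\sigma'}\,d\nu.$$
Here we used $\sum_{r<i}\chi_r\le w_i$. The indices $j$ in question satisfy $2^j\le2w_i$, so summing over $j$ and then over $i$ gives at most $4\int g_\sigma p_{\sigma'}\,d\nu$. The case $w_i<w'_j$ is symmetric, and (2.5) follows.

Put $A=16(\beta+b)$ and $Z=\sup_v\Pi(v)$. Call $\sigma$ *heavy* if $\sigma(v)\ge A$ for some $v\in\mathcal V$. For such $v$, the variable $\sum_iv(\xi_i)$ has mean $\sigma(v)$ and variance at most $b\sigma(v)$. Chebyshev's inequality and Lemma 1.1(b) give
$$EL_\sigma I_{\{Z\ge A/2\}}\ge3/4.$$

Let $(L,g,p)$ be a finite convex combination of triples $(L_\sigma,g_\sigma,p_\sigma)$ with $\sigma$ heavy. Since $\Pr\{Z\ge A/2\}\le1/8$, the Cauchy-Schwarz inequality gives $EL^2\ge4$. By (2.5), $\int gp\,d\nu\ge3/8$. Let $\delta$ be the $L_2(\nu)$ norm of $(g-1/4)_+$. As $\int p\,d\nu\le1$ and $p\le g$,
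$$\frac38\le\frac14+\int(g-\tfrac14)_+\,g\,d\nu\le\frac14+\delta^2+\frac\delta4\,\nu(S)^{1/2}.$$

Thus the convex hull of $\{g_\sigma:\sigma\text{ heavy}\}$ is at positive distance in $L_2(\nu)$ from the convex set $\{h:h\le1/4\}$. By the Hahn-Banach theorem there is $q\ne0$ in $L_2(\nu)$ with
$$\int g_\sigma q\,d\nu\ge\sup_{h\le1/4}\int hq\,d\nu\quad\text{for all heavy }\sigma.$$
Finiteness of the supremum forces $q\ge0$. Normalizing $q$, we obtain a probability measure $Q=q\nu$ such that
$$\sum_iw_i^4\,\frac{Q(E_i)}{\nu(E_i)}\ge\frac14\quad\text{for every heavy string}.\tag{2.6}$$
If no string is heavy, any $Q$ satisfies (2.6).

Now let $\sigma$ be $Q$-admissible, so that $Q(E_i)/\nu(E_i)\le1/w_i$. Discard its first eight sets and distribute the others, in order, among eight strings. Each set goes to the string whose current product of reciprocal measures is smallest. When $E_i$ is placed, that product is at most $w_i^{1/8}$. For each of the eight strings, the sum in (2.6) is then at most
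$$\sum_{i>8}w_i^{-1/2}\le\sum_{i>8}2^{-(i-1)/2}<\frac14.$$
None of them is heavy, so $\sigma(v)\le8b+8A$ for every $v\in\mathcal V$. Finally, $\int v\,d\nu\le\beta$. ∎

## 3 Results

We begin with the estimate for a fixed sample size.

**THEOREM 3.1.** (a) Let $\mathcal F$ be a countable class with $F\le b$, where $b>0$. Then
$$\Gamma(\mathcal F,\nu)\le C(B(\mathcal F,\nu)+b).$$
If $\mathcal F$ has property $(b,V)$, then also
$$B(\mathcal F,\nu)\le CV(\Gamma(\mathcal F,\nu)+b).$$

(b) Let $\mathcal F$ be a countable Vapnik-Červonenkis class of dimension at most $d$ with finite envelope, and let $X_1,\dots,X_n$ be i.i.d. with law $P$. Put $b=\inf\{t\ge0:nP\{F>t\}\le1\}$ and
$$\Lambda=\int_0^\infty\min(1,nP\{F>t\})\,dt+\Gamma(\mathcal FI_{\{F\le b\}},nP).$$
Then
$$C^{-1}\Lambda\le E\Big\|\sum_{i=1}^n\varepsilon_if(X_i)\Big\|_{\mathcal F}\le Cd\,\Lambda.$$

PROOF. (a) Take the decomposition of Theorem 1.3(b). Almost everywhere, $|f-u_f|\le b+\gamma(\mathcal U)\le b+CB(\mathcal F,\nu)$. Proposition 2.3, applied to the functions $|f-u_f|$, gives the first inequality. For the second, any decomposition satisfies
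$$B(\mathcal F,\nu)\le B(\mathcal U,\nu)+E\sup_f\Pi(|f-u_f|).$$
Choose a nearly optimal one, and apply Theorem 1.3(a) and Proposition 2.2 with $R=\Gamma(\mathcal F,\nu)+b$.

(b) Let $J$ be the integral in $\Lambda$. Then
$$b\le J,\qquad nP(FI_{\{F>b\}})\le J,\qquad J\le2E\max_iF(X_i).$$
The upper bound follows by truncating at $b$ and using (a), Lemma 2.1 and Lemma 1.1(a). For the lower bound, Lemma 1.1(c) gives $J\le4s_n$. By Jensen's inequality in the signs, truncation does not increase $s_n$, so (a) bounds the second term of $\Lambda$ by $C(s_n+b)$. If $b=0$, the truncated class is $\{0\}$ and (a) is not needed. ∎

Now let $T$ be a countable set. For each $n$, let $X_{n1},\dots,X_{nk_n}$ be i.i.d. with law $P_n$, and let $\mathcal F_n=\{f_{n,t}:t\in T\}$ have finite envelope $F_n$. Norming constants are absorbed in the functions. Put $\nu_n=k_nP_n$ and
$$Z_n(t)=\sum_{i=1}^{k_n}f_{n,t}(X_{ni})-\int_{\{F_n\le1\}}f_{n,t}\,d\nu_n.$$
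For $\pi:T\to T$ and $b>0$, write
$$H_n=\sup_t|f_{n,t}-f_{n,\pi t}|,\qquad h_{n,t}=(f_{n,t}-f_{n,\pi t})I_{\{H_n\le b\}},$$
$$\mathcal G_n(\pi,b)=\{h_{n,t}-P_nh_{n,t}:t\in T\}.$$

**THEOREM 3.2.** Assume that each $\mathcal F_n$ is a Vapnik-Červonenkis class of dimension at most $d$, and that $P_n\{F_n>\varepsilon\}\to0$ for all $\varepsilon>0$. Then $Z_n$ converges in law in $\ell^\infty(T)$ to a Radon limit if, and only if, the following three conditions hold.

(i) The finite-dimensional laws of $Z_n$ converge.

(ii) $\limsup_n\nu_n\{F_n>M\}$ is finite for $M=1$ and tends to zero as $M\to\infty$.

(iii) For every $\eta>0$ there are a map $\pi:T\to T$ with finite range and a number $b\in(0,\eta]$ such that
$$\limsup_n\big[\nu_n\{H_n>b\}+\Gamma(\mathcal G_n(\pi,b),\nu_n)\big]\le\eta.$$

Condition (i) is decided by the classical criteria for infinitesimal arrays in $\mathbf R^k$. The limit may have both a Gaussian and a Poisson component.

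PROOF. *Necessity.* Condition (i) is clear. Fix $0<\delta<1/400$. By Proposition 1.5, choose $\pi$ such that $\Pr\{\|Z_n-Z_n\circ\pi\|_T>\delta\}\le\delta$ for large $n$. Let $\zeta_i$ be the process $t\mapsto(f_{n,t}-f_{n,\pi t})(X_{ni})$, and let $\zeta'_i$ be independent copies. Then
$$\Pr\Big\{\Big\|\sum_i(\zeta_i-\zeta'_i)\Big\|_T>2\delta\Big\}\le2\delta.$$
By Lemma 1.1(c) and independence,
$$\nu_n\{H_n>3\delta\}\,P_n\{H_n\le\delta\}\le k_n\Pr\{\|\zeta_1-\zeta'_1\|_T>2\delta\}\le-\log(1-4\delta)\le5\delta.$$
Put $b=3\delta$. Since $H_n\le2F_n$ and the array is infinitesimal,
$$\nu_n\{H_n>b\}\le6\delta\quad\text{for large }n.\tag{3.1}$$

Let $\bar\zeta_i=\zeta_iI_{\{\|\zeta_i\|_T\le b\}}$, and define $\bar\zeta'_i$ likewise. By (3.1), the norm of $\sum_i(\bar\zeta_i-\bar\zeta'_i)$ exceeds $2\delta$ with probability at most $14\delta<1/24$. Jensen's inequality, symmetry and Lemma 1.1(c) give
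$$E\Big\|\sum_i\varepsilon_i(\bar\zeta_i-E\bar\zeta_i)\Big\|_T\le E\Big\|\sum_i(\bar\zeta_i-\bar\zeta'_i)\Big\|_T\le48\delta.$$
The class $\mathcal G_n(\pi,b)$ is bounded by $6\delta$. Lemma 1.1(a) and Theorem 3.1(a) therefore yield $\Gamma(\mathcal G_n(\pi,b),\nu_n)\le C\delta$. Together with (3.1), this proves (iii).

For $M\ge1$ and large $n$, (3.1) also gives
$$\nu_n\{F_n>M\}\le6\delta+\sum_{s\in\pi T}\nu_n\{|f_{n,s}|>M/2\}.$$
By the classical necessary conditions for real infinitesimal arrays, each term of this finite sum has a finite upper limit in $n$, which tends to zero as $M\to\infty$. Since $\delta$ is arbitrary, (ii) follows.

*Sufficiency.* Fix $M\ge1$ and $0<\eta\le1/2$, and take $\pi$ and $b$ from (iii). Write $g_t=h_{n,t}-P_nh_{n,t}$ and $g'_t=g_tI_{\{F_n\le M\}}$, so that $|g_t|\le2\eta$.

On $m$ points of $\{F_n\le M\}$, use Lemma 2.1 to approximate each of $f_{n,t}$ and $f_{n,\pi t}$ within $\delta\eta/2$. Approximate the constant $P_nh_{n,t}$ within $\delta\eta$. This covers $\{g'_t\}$ by at most
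$$(3m/\delta)^{2d+1}(2M/\eta)^{2d}$$
balls of radius $2\delta\eta$. Hence this class has property $(2\eta,V)$ with $V=Cd\log(2M/\eta)$, whatever the size of $\pi T$. Its functional $\Gamma$ is at most that of $\mathcal G_n(\pi,b)$. By symmetrization, Lemma 1.1(a) and Theorem 3.1(a),
$$\limsup_nE\Big\|\sum_i\big(g'_t(X_{ni})-P_ng'_t\big)\Big\|_T\le Cd\,\eta\log(2M/\eta).\tag{3.2}$$

Suppose that no observation falls in $\{F_n>M\}\cup\{H_n>b\}$. Then $Z_n(t)-Z_n(\pi t)$ equals the sum in (3.2) plus
$$-\int_{\{F_n>M\}}g_t\,d\nu_n+\int_{\{F_n>1\}}h_{n,t}\,d\nu_n-\int_{\{F_n\le1,\,H_n>b\}}(f_{n,t}-f_{n,\pi t})\,d\nu_n.$$
This correction is at most $3\eta\,\nu_n\{F_n>1\}+2\nu_n\{H_n>b\}$ in absolute value. With $K=\limsup_n\nu_n\{F_n>1\}$, Markov's inequality gives
$$\limsup_n\Pr\{\|Z_n-Z_n\circ\pi\|_T>\varepsilon\}\le\limsup_n\nu_n\{F_n>M\}+\eta+\frac{C\eta}{\varepsilon}\Big(K+d\log\frac{2M}\eta\Big).$$
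Choose first $M$ large and then $\eta$ small. Proposition 1.5 completes the proof. ∎

The conditions of Alexander and Romo depend only on the envelope and on pairs of functions. We now show that no conditions of that kind characterize convergence for arrays.

**PROPOSITION 3.3.** There are two arrays satisfying the assumptions of Theorem 3.2, with $T=\mathbf N$, $d=2$ and the same $k_n$, such that $(f_{n,s},f_{n,t},F_n)$ has the same law in both for all $n,s,t$. For the first, $\|Z_n\|_T\to0$ in probability. For the second, $\|Z_n\|_T$ is not bounded in probability.

PROOF. For a prime $p$ and $\eta>0$, put $N=p^2+p+1$. We use two blocks, each carrying $N$ sets.

- The *plane* consists of the lines of the projective plane of order $p$, each point having mass $\eta$.
- The *star* has a central point of mass $\eta$ and $N$ outer points of mass $p\eta$. Its sets consist of the center and one outer point.

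In both blocks each set has mass $(p+1)\eta$, and two distinct sets meet in mass $\eta$. The total masses are $N\eta$ and $(Np+1)\eta$, respectively.

Starting from $M_0=1$, choose primes $p_k\ge4^kM_{k-1}$, and put
$$N_k=p_k^2+p_k+1,\qquad M_k=M_{k-1}N_k,\qquad\eta_k=2^{-k}/M_k.$$
Consider a tree of depth $n$ whose vertices at depth $k-1$ have $N_k$ children. Give each such vertex its own block with parameters $(p_k,\eta_k)$, and assign the sets of the block to its children. To each leaf associate the union of the $n$ sets along its path. The first model uses only planes and the second only stars. Corresponding sets, and their pairwise intersections, have equal masses in the two models.

The first model has total mass at most 1, so every set in either model has mass at most 1. In the second, the outer points of a block at depth $k-1$ have total mass at least $2^k$. Descend from the root, always choosing a child whose outer point is occupied by the Poisson process. With probability at least $1-\sum_{k\ge1}e^{-2^k}>0.8$, this reaches a leaf whose set contains at least $n$ points.

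To equalize the envelopes, add a separate star to the first model and a separate plane to the second, with common parameters $(p,\eta)$, and include their sets in the classes. For each $p$, choose $\eta$ so that the total masses agree. As $p\to\infty$ with $n$ fixed, each new set has mass $O(p^{-2})$. Take $p$ so large that these masses are at most 1 and that, with probability at least $1-1/n$, no new set contains two Poisson points.

Both classes have dimension at most 2. Indeed, a shattered set lies within one member of the class. It cannot meet two different depths, because every member containing the deeper point then contains the other one. Within one block, no three points are shattered.

Finally, add a point outside all the sets to bring the total mass to an integer $k_n$, and normalize to obtain $P_n$. Choose $k_n$ so large that, on the blocks, the sample is within $1/n$ of the Poisson process in total variation. Let the $f_{n,t}$ be $n^{-1/2}$ times the indicators of the sets, followed by zeros. The stated laws agree. In the first model $\|Z_n\|_T=O_{\Pr}(n^{-1/2})$. In the second, $\|Z_n\|_T\ge(n-1)n^{-1/2}$ with probability at least $0.8-1/n$. ∎

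The last proposition explains why the second measure is absent from the classical theorem: there it can be built from the envelope. The stopped chain in its proof is a standard device (see Andersen, Giné, Ossiander and Zinn (1988) and Talagrand (2021)).

**PROPOSITION 3.4.** If $F\le b$, then
$$\Gamma(\mathcal F,\nu)\le C\Big(\gamma_2(\mathcal F,\rho_2)+\int_0^b\log(2+\nu\{F>t\})\,dt\Big).$$

PROOF. Take nearly optimal sets in Definition 1.2, with their elements clipped to $[-F,F]$. Let $\pi_kf$ be a point nearest to $f$ in the $k$th set. Put $\Delta_k=\rho_2(\pi_{k+1}f,\pi_kf)$ and
$$\tau(x)=\inf\{k\ge0:|\pi_{k+1}f(x)-\pi_kf(x)|>2^{-k/2}\Delta_k\}.$$
Define $u_f=\pi_\tau f$, where $\pi_\infty f=f$.

As $f$ varies, there are at most $2^{2^{k+1}}$ functions $\pi_{\tau\wedge l}f$ with $l\le k$. The distance from $u_f$ to $\pi_{\tau\wedge k}f$ is at most $\sum_{l\ge k}\Delta_l$ for $\rho_2$, and at most $\sum_{l\ge k}2^{-l/2}\Delta_l$ for $\rho_\infty$. Hence $\gamma(\{u_f\})\le C\gamma_2(\mathcal F,\rho_2)$. Since $\nu\{\tau=k\}\le2^k$, the Cauchy-Schwarz inequality gives
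$$\int|f-u_f|\,d\nu\le\sum_k2^{k/2}\rho_2(f,\pi_kf)\le C\gamma_2(\mathcal F,\rho_2).$$

As $|f-u_f|\le2F$, it remains to bound $\sigma(F)$. Let $A_j=\{F>2^{-j}b\}$ and $Q=\sum_{j\ge1}2^{-j}\nu(\cdot\mid A_j)$, using $\nu/\nu(S)$ in place of $\nu(\cdot\mid A_j)$ when $A_j$ is null. A $Q$-admissible string satisfies
$$\frac{\nu(E_i\cap A_j)}{\nu(E_i)}\le\min\big(1,\,2^{j+1-i}\nu(A_j)\big).$$
Summing over $i$ and using $F\le\sum_j2^{1-j}b\,I_{A_j}$, we obtain
$$\sigma(F)\le Cb\sum_{j\ge1}2^{-j}\big(j+\log(2+\nu(A_j))\big)\le C\int_0^b\log(2+\nu\{F>t\})\,dt.\qquad∎$$

**REMARKS.** (a) For countable classes, the sufficiency half of Theorem 3.1 of Romo (1993a) follows; this is the half that needs the Vapnik-Červonenkis property. Take $T=\mathcal F$, $P_n=P$, $k_n=n$ and $f_{n,f}=n^{-1/2}f$. The condition $t^2P\{F>t\}\to0$ gives (ii) and $\nu_n\{H_n>b\}\to0$, and it allows centering by $n^{1/2}Pf$.

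The envelope of $\mathcal G_n(\pi,b)$ is at most $\min(2b,2n^{-1/2}(F+PF))$. The integral in Proposition 3.4 is therefore $O(b\log(1/b))$, uniformly in $n$. Truncation and centering are contractions of $L_2(P)$, so the other term is at most the $\gamma_2$ functional of $\{f-\pi f\}$ in $L_2(P)$. Under Romo's majorizing measure condition, the theorems of Fernique and Talagrand make this arbitrarily small for suitable $\pi$. Thus (iii) holds.

(b) The linear dependence on $V$ in Theorem 3.1(a) is optimal. Divide a space of mass $d$ into $N$ equal parts, and let $\mathcal F$ consist of the indicators of unions of at most $d$ parts. For $Q=\nu/d$, all sets of an admissible string except the last have mass at least $1/d$. Hence $\Gamma(\mathcal F,\nu)\le1+(d+1)d^2/N$, whereas $B(\mathcal F,\nu)\ge d/C$ for large $N$.

(c) Theorem 3.2 extends to an uncountable $T$ with a countable subset $T_0$ of the following kind: each $t$ admits a sequence $t_m\in T_0$ such that $f_{n,t_m}\to f_{n,t}$ pointwise for every $n$. Condition (iii) is then imposed on $T_0$. To extend $\pi$ to $t$, pass to a subsequence on which $\pi t_m$ is constant. We do not treat rows that are not identically distributed.
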